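# Conditional distribution single-index models under dependent censoring with an unknown covariate-dependent copula

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the conditional distribution single-index model when the lifetime and the censoring time are dependent given $d$ continuous covariates. The censoring distribution is unspecified and no covariate is known to be excluded. The copula is smooth but unknown, and it may change with the index and with $k$ unknown functions of all the covariates, called dependence parameters. Under a rank condition we prove that the data reveal the directions in which only the censoring distribution changes. This identifies the cross-ratio of the two times on the diagonal. If the copulas are real-analytic, it identifies the whole model over the follow-up period. If the dependence parameters contain no second linear index, it identifies the index without analyticity, and under further smoothness an explicit estimator is $\sqrt n$-consistent and asymptotically normal. When $k\le d-3$ and no parameter is redundant, the rank condition holds for generic censoring distributions. For smooth copulas this bound is sharp: generic identification of the index fails when $d-2$ parameters are allowed.

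*Keywords:* copula, credit risk, dependent censoring, identifiability, survival analysis

## 1. Motivation and background

A single-index model summarizes the effect of many covariates on a lifetime by one linear combination. In credit risk this combination is the score of a client, and the conditional distribution given the score yields the probability of default. Bouaziz and Lopez [3] and Strzalkowska-Kominiak and Cao [16] estimated the index at the rate $\sqrt n$ from censored data. Later work [17, 21] allowed the censoring distribution to depend on all the covariates.

The methods in [16, 17, 21] require the lifetime and the censoring time to be conditionally independent. The authors of [16] single this out as the drawback of their approach, and they examine its failure by simulating from a Gaussian copula. The concern is a practical one. Early repayment censors the time to default, both times reflect the unrecorded finances of the borrower, and the strength of this link need not be the same for all clients.

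Without restrictions the dependence is not identified [19]. One can specify the copula [22], or specify its family together with models for both margins [4, 5]. Heckman and Honoré [7] and Lee [9] leave the copula unspecified, but take it to be free of the covariates and impose a regression structure on both times. Willems, Beyhum and Van Keilegom [20] allow any dependence and obtain bounds.

The closest results use exclusion restrictions. Hiabu, Lo and Wilke [8] identify the parameter of an Archimedean copula in this way. Tedesco [18] identifies a nonparametric Archimedean copula from a covariate that affects neither the lifetime nor the dependence. Shih, Lo and Wilke [15] allow any copula and identify the relative effects of covariates that affect neither the censoring time nor the dependence. In each case the analyst must name covariates that leave the copula unchanged. Our aim is to dispense with this knowledge.

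Let $Z$ be the lifetime, $C$ the censoring time and $X\in\mathcal X\subset\mathbb R^d$ the covariates. We observe $X$ and, up to the end of follow-up $\tau<\infty$,
$$Y=\min(Z,C),\qquad \delta=1_{\{Z\le C\}}.$$
For a unit vector $\theta_0$ and $0\le s,t<\tau$, we assume
$$\mathbb P(Z>s,\,C>t\mid X=x)=K\big(S(s|\theta_0'x),\,R(t|x);\,\gamma(x)\big),\tag{1}$$
where
$$\gamma(x)=(\theta_0'x,\,v_1(x),\dots,v_k(x)).$$
The survival functions $S$ and $R$, the family of copulas $K(\cdot,\cdot;\gamma)$ and the *dependence parameters* $v_j$ are all unknown. For example, $k=1$ covers a Gaussian copula whose correlation is any smooth function of $x$, and the analyst is not told that the copula is Gaussian. With $k=d-1$ the copula can vary freely with $x$.

Our approach rests on a count of dimensions. The level sets of $\gamma$ are unknown curved surfaces along which only the censoring distribution changes. If they have dimension two or more, they leave a trace in the data: a certain Jacobian vanishes on them at all times. We show that this trace generically determines the surfaces, which can then take the place of an excluded covariate. We know of no earlier $\sqrt n$ estimator, or identification of the dependence, when the copula family, its variation with the covariates and the excluded directions are all unknown.

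Several ingredients have precedents. Lemma 1 is a competing risks analogue of conditioning on the selection probability [1], and its Archimedean form underlies [13, 18]. Nonlinearity replaces exclusion restrictions in [6]. Analytic continuation of a copula is used for sample selection in [2]. The estimator follows the tradition of density-weighted derivative functionals [10, 12, 14].

Section 2 shows how the hidden directions are recovered, and Section 3 defines the estimator. Section 4 states the main results, Section 5 gives examples and Section 6 concludes. The remaining proofs are in Appendix A.

## 2. The directions in which only censoring changes

We make two standing assumptions. Subscripts 1 and 2 on $K$ denote partial derivatives, and $\nabla$ is the gradient in $x$.

**B1:** $X$ has a positive density $p$ on the bounded open set $\mathcal X$, and the $v_j$ are $C^2$. For $0<t<\tau$, the functions $S(t|u)$ and $R(t|x)$ are $C^2$ with values in $(0,1)$, and they tend to 1 as $t\downarrow0$. Moreover $f=-\partial_tS>0$ and $\partial_uS\not\equiv0$.

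**B2:** $K$ is $C^2$ on $(0,1)^2\times\Gamma$ for an open set $\Gamma\supset\gamma(\mathcal X)$, and $K_{12}>0$.

Let $\mathcal M_k$ be the class of models (1) that satisfy B1 and B2 with at most $k$ dependence parameters. Given $X$, the law of the data is described by
$$H(t|x)=\mathbb P(Y>t\mid X=x),\qquad q(t|x)=\partial_t\,\mathbb P(Y\le t,\ \delta=1\mid X=x).$$
Two models are *equivalent* if they give the same $H$ and $q$ on $(0,\tau)\times\mathcal X$. Objects belonging to a second model carry a tilde.

By B2, $0<K_1,K_2\le1$. For $\gamma=(u,v)$ and $0<\ell<S(t|u)$ there is therefore a unique $r$ with $K(S(t|u),r;\gamma)=\ell$. Using this $r$, set
$$\varphi(t,\gamma,\ell)=f(t|u)\,K_1(S(t|u),r;\gamma).$$
The function $\varphi$ is $C^1$ and does not involve $R$.

For vectors $a,b$ write $a\wedge b=ab'-ba'$. This matrix vanishes exactly when $a$ and $b$ are linearly dependent. For subspaces $E,F$ let $E\wedge F$ be the span of all $a\wedge b$ with $a\in E$, $b\in F$. Define
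$$E(x)=\operatorname{span}\{\theta_0,\nabla v_1(x),\dots,\nabla v_k(x)\},\qquad \omega(t,x)=\nabla q(t|x)\wedge\nabla H(t|x).$$
For a nonempty open interval $J\subset(0,\tau)$, put
$$F_J(x)=\operatorname{span}\{\nabla H(t|x):t\in J\},\qquad \mathcal S_J(x)=\operatorname{span}\{\omega(t,x):t\in J\},$$
and let $F=F_{(0,\tau)}$. The spaces $F_J$ and $\mathcal S_J$ are determined by the law of the data. The space $E(x)$ is the one we wish to find.

Finally, let $\vartheta(t|x)=KK_{12}/(K_1K_2)$, evaluated at $(S(t|\theta_0'x),R(t|x);\gamma(x))$. This is the cross-ratio [11] on the diagonal. It compares the hazard of $Z$ at $t$ given $C=t$ with that given $C>t$, and it equals 1 under conditional independence.

**Lemma 1.** *Under B1 and B2,*
$$q(t|x)=\varphi\big(t,\gamma(x),H(t|x)\big).\tag{2}$$
*Let $e(t,\ell,x)=\nabla\{\varphi(t,\gamma(x),\ell)\}$, with $\ell$ held fixed. Then $e(t,\ell,x)\in E(x)$, and at $\ell=H(t|x)$*
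$$\nabla q=e+\vartheta\,\frac qH\,\nabla H,\qquad \omega=e\wedge\nabla H.\tag{3}$$
*In particular, $\mathcal S_J(x)\subset E(x)\wedge F_J(x)$.*

**Proof.** By (1), $H=K(S,R;\gamma)$ and $q=fK_1(S,R;\gamma)$, which gives (2). Also $\partial_\ell\varphi=fK_{12}/K_2=\vartheta q/H$. Now apply the chain rule. $\square$

For a model in $\mathcal M_k$, call the point $x$ *regular* if
$$\dim\big(E(x)+F(x)\big)\ge k+3\quad\text{and}\quad \mathcal S_J(x)=E(x)\wedge F(x)\ \text{ for every }J.\tag{4}$$
Since $\nabla H-K_2\nabla R\in E(x)$, the first requirement concerns the censoring distribution. It implies that $R$ changes in at least two directions orthogonal to $E(x)$. The second excludes accidental linear relations among the entries of $\omega$, viewed as functions of time.

**Theorem 1.** *Let $x$ be a regular point of a model in $\mathcal M_k$. For every $J$:*

*a) $E(x)+F_J(x)=E(x)+F(x)$.*

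*b) $E(x)=\{b:\ b\wedge\nabla H(t|x)\in\mathcal S_J(x)\text{ for all }t\in J\}$.*

*c) Every equivalent model in $\mathcal M_k$ satisfies $\tilde E(x)\supset E(x)$, whether or not $x$ is regular for it.*

**Proof.** We omit $x$ from the notation.

a) Let $c\perp E+F_J$. By Lemma 1, every matrix in $\mathcal S_J=E\wedge F$ annihilates $c$. For $g\in F$ we obtain $0=(\theta_0\wedge g)c=\theta_0\,g'c$. Hence $c\perp F$.

b) If $b\in E$, then $b\wedge\nabla H\in E\wedge F=\mathcal S_J$. Conversely, let $P$ be the orthogonal projection onto $E^\perp$. Then $PAP=0$ for all $A\in E\wedge F$. Any $b$ in the set on the right thus satisfies $Pb\wedge Pg=0$ for all $g\in F_J$. By a) and (4), $\dim PF_J\ge2$, so $Pb=0$.

c) Lemma 1 for the second model gives $E\wedge F=\mathcal S_J\subset\tilde E\wedge F$. If $c\perp\tilde E+F$, then $0=(a\wedge g)c=-g\,a'c$ for all $a\in E$ and $g\in F$. Since $F\ne\{0\}$, we get $c\perp E$. Thus $\tilde E+F\supset E+F$, and this space has dimension at least $k+3$.

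As $\dim\tilde E\le k+1$, the projection $\tilde P$ onto $\tilde E^\perp$ satisfies $\dim\tilde PF\ge2$. The inclusion $E\wedge F\subset\tilde E\wedge F$ also gives $\tilde Pa\wedge\tilde Pg=0$ for all $a\in E$ and $g\in F$. Hence $\tilde Pa=0$. $\square$

## 3. Estimation

The vector $\theta_0$ belongs to every $E(x)$. We use Theorem 1 b) to turn this fact into an eigenvalue problem.

Set $p_1=pq$ and $p_2=pH$. To avoid random denominators, we work with
$$D_q=p\nabla p_1-p_1\nabla p=p^2\nabla q,\qquad D_H=p\nabla p_2-p_2\nabla p=p^2\nabla H,$$
$$\Omega=p\,\nabla p_1\wedge\nabla p_2+p_1\nabla p_2\wedge\nabla p+p_2\nabla p\wedge\nabla p_1=p^3\omega .$$
Let $w_1,w_2$ be nonnegative, nonzero $C^1$ weights with compact supports in $(0,\tau)$ and $\mathcal X$, respectively. Suppose that $J=\{w_1>0\}$ is an interval. Write $[A]$ for the vector of entries of $A$ above the diagonal, and set
$$G(x)=\int w_1(t)\,[\Omega(t,x)]\,[\Omega(t,x)]'\,dt .$$
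The range of $G(x)$ is $[\mathcal S_J(x)]$. Let $r$ be the largest rank of $G(x)$ on $\{w_2>0\}$.

Denote by $\sigma_j(G)$ the $j$th elementary symmetric function of the eigenvalues of $G$, with $\sigma_0=1$. Consider the Newton transformation
$$T_r(G)=\sum_{j=0}^r(-1)^j\sigma_{r-j}(G)\,G^j ,$$
which is a polynomial in the entries of $G$. It multiplies each eigenvector of $G$ by the $r$th symmetric function of the other eigenvalues. If $G$ has rank at most $r$, then $T_r(G)$ is therefore $\sigma_r(G)$ times the projection onto $\ker G$.

Define symmetric $d\times d$ matrices $M(x)$ and $M$ by
$$b'M(x)b=\int w_1(t)\,[b\wedge D_H]'\,T_r(G(x))\,[b\wedge D_H]\,dt,\qquad M=\int w_2(x)M(x)\,dx.\tag{5}$$
To summarize the dependence, set
$$\kappa=\frac{\iint w_1w_2\;p_2\,D_H'M(x)D_q\,dt\,dx}{\iint w_1w_2\;p_1\,D_H'M(x)D_H\,dt\,dx}.\tag{6}$$

Now take $n$ independent observations, a univariate kernel $L$ and a bandwidth $h$. Let $L_h$ denote the rescaled product kernel in the dimension of its argument. Put
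$$\hat p(x)=\frac1n\sum_iL_h(x-X_i),\qquad \hat p_1(t,x)=\frac1n\sum_i\delta_iL_h(t-Y_i)L_h(x-X_i),$$
$$\hat p_2(t,x)=\frac1n\sum_i1_{\{Y_i>t\}}L_h(x-X_i).$$
Substitution gives $\hat G$. Let $\hat r$ be the largest $j$ with $\int w_2\,\sigma_j(\hat G)\,dx>n^{-1/4}$. Substituting in (5) and (6), with $\hat r$ in place of $r$, gives $\hat M$ and $\hat\kappa_n$. Finally,
$$\hat\theta_n=\arg\min_{|b|=1}b'\hat Mb .$$
The estimator requires no knowledge of $k$, the $v_j$ or the copula family.

## 4. Main results

We use the following conditions.

**B3:** The regular points are dense in $\mathcal X$.

**B4:** For every $b\notin\operatorname{span}\{\theta_0\}$, the set $\{x:b\in E(x)\}$ is nowhere dense.

**Remark 1.** Condition B4 says that the dependence parameters contain no second linear index. It holds if the copula depends on $x$ only through $\theta_0'x$. For one real-analytic $v_1$ on a convex $\mathcal X$, it can fail only if $v_1$ is a function of $\theta_0'x$ and one other linear form. It places no restriction on the censoring distribution.

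**Theorem 2.** *Let the true model belong to $\mathcal M_k$ and satisfy B3. Consider any equivalent model in $\mathcal M_k$.*

*a) $\tilde\vartheta=\vartheta$ on $(0,\tau)\times\mathcal X$.*

*b) If the second model satisfies B4, then $\tilde\theta=\pm\theta_0$.*

*c) Suppose that every copula of both models is real-analytic on $(0,1)^2$. Then, without B4, $\tilde\theta=\pm\theta_0$. Moreover, for every $x$ the two models have the same copula, and the same conditional survival functions of $Z$ and of $C$ on $(0,\tau)$.*

We next show that B3 is the typical situation, provided that no parameter is redundant in the following sense.

**B5:** For $x$ in a dense subset of $\mathcal X$, the vectors $e(t,\ell,x)$ span $E(x)$ as $(t,\ell)$ ranges over any nonempty open subset of $\{0<t<\tau,\ 0<\ell<S(t|\theta_0'x)\}$.

This condition does not involve $R$. Start from any cumulative censoring hazard $\Lambda=-\log R$ with $\inf\partial_t\Lambda>0$, and perturb it to
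$$\Lambda_{\alpha,\beta}(t|x)=\Lambda(t|x)+\sum_{j=1}^Nt^j(\alpha_j+\beta_j'x),\qquad N=d(d-2).\tag{7}$$
Here $(\alpha,\beta)$ ranges over an open ball $\mathcal B$ about the origin of $\mathbb R^{N(d+1)}$, small enough that the hazard stays positive. The other components of the model are held fixed.

**Theorem 3.** *Let $d\ge3$ and consider a model in $\mathcal M_{d-3}$.*

*a) Under B5, the model with censoring given by (7) satisfies B3 with $k=d-3$ for all $(\alpha,\beta)$ outside a meagre subset of $\mathcal B$.*

*b) Suppose that $S$ and $K$ are real-analytic in all their arguments, and that $\gamma=(u,v)\mapsto(S(\cdot|u),K(\cdot,\cdot;\gamma))$ is one-to-one. Then B5 holds, and the exceptional set in a) has Lebesgue measure zero.*

For the estimator we need one more assumption.

**B6:** For an integer $m>d+3$, the functions $p,p_1,p_2$ are $C^{m+1}$. The kernel $L$ is $C^1$, compactly supported and of order $m$. The bandwidth satisfies $nh^{2m}\to0$ and $nh^{2d+6}\to\infty$.

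**Theorem 4.** *Let the true model belong to $\mathcal M_k$ and satisfy B3 and B6.*

*a) If B4 holds, then $\ker M=\operatorname{span}\{\theta_0\}$. With the sign chosen so that $\hat\theta_n'\theta_0\ge0$,*
$$\sqrt n(\hat\theta_n-\theta_0)\to\mathcal N(0,\Sigma)\ \text{ in distribution},\qquad \Sigma=M^+\operatorname{Var}(\psi\theta_0)\,M^+ .$$
*Here $M^+$ is the Moore–Penrose inverse, and $\psi$ is the bounded random matrix obtained by applying Lemma 3 to the entries of $M$.*

*b) With or without B4, $\kappa$ is a weighted mean of $\vartheta(t|x)$ with nonnegative weights, and $\sqrt n(\hat\kappa_n-\kappa)$ has a centred normal limit.*

The last theorem shows what happens when one more dependence parameter is allowed. Write $\lambda=q/H$ for the cause-specific hazard and $z=-t^{-1}\log H$ for the average hazard of $Y$.

**Theorem 5.** *Let $d\ge3$ and let $\mathcal X$ be a ball. Consider a law of the data for which $\lambda$ and $z$ extend to $C^\infty$ functions on $[0,\tau]\times\overline{\mathcal X}$. Suppose that on this set, for some unit vector $\nu$,*
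$$0<\min\lambda,\qquad\max\lambda<\min z,\qquad \nu'\nabla z<0<\nu'\nabla\lambda .\tag{8}$$
*Then every unit vector $\tilde\theta\perp\nu$ is the index of a model in $\mathcal M_{d-2}$ that satisfies B4 and generates this law.*

**Remark 2.** The inequalities (8) define an open set of laws. In Section 5.2 they hold throughout a family (7) to which Theorem 3 b) applies. So the generic identification of the index given by Theorems 2 b) and 3 is true with $d-3$ parameters and false with $d-2$. We do not claim that the bound is sharp within the analytic class of Theorem 2 c), or for copulas with bounded densities.

## 5. Examples

### 5.1. A Gaussian copula with varying correlation

The third simulation model of [16] has a fixed Gaussian copula and censoring that depends only on the index. There B3 fails. We show that it holds in a version with richer covariate effects.

Let $d\ge4$, $S=e^{-\mu t}$ and $R=\exp(-b_1t-b_2t^2)$, and let $K$ be Gaussian with correlation $\rho$. Here $\mu>0$ is a $C^2$ function of $\theta_0'x$, while $\rho\in(-1,1)$ and $b_1,b_2>0$ are $C^2$ functions of $x$. Suppose that the Jacobian of $\pi=(\mu,\rho,b_1,b_2)$ has rank four on a dense set. We claim that B3 holds with $k=1$ and $v_1=\rho$.

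By the chain rule,
$$\omega=\sum_{i<j}m_{ij}(t,\pi)\,\nabla\pi_i\wedge\nabla\pi_j$$
with analytic coefficients, and $m_{34}=0$ by (2). We first show that the other five coefficients are linearly independent functions of $t$ at $\pi=(1,0,1,1)$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Define $\xi=\xi(t)$ by $1-\Phi(\xi)=e^{-t}$, and put $a(t)=e^t\phi(\xi)$ and $A(t)=a(t+t^2)$. Since $\partial_\rho K=\phi(\Phi^{-1}(s))\phi(\Phi^{-1}(r))$ at $\rho=0$, the differentials in $\pi$ at this point are
$$d\log(q/H)=d\mu-\dot aA\,d\rho,\qquad -d\log H=t\,d\mu-aA\,d\rho+t\,db_1+t^2db_2 .$$
After division by $qH$, the five coefficients therefore span the same space as
$$t^2\dot aA,\qquad t^2,\qquad t\dot aA,\qquad t,\qquad (a-2t\dot a)A .$$
As $t\to\infty$, the expansion of Mills' ratio gives
$$\dot a=a-\xi=\xi^{-1}+O(\xi^{-3}),\qquad t=\xi^2/2+\log\xi+O(1).$$
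Hence $a-2t\dot a\sim-2\xi^{-1}\log\xi$ and $A\sim\sqrt2\,t$. The five functions have exact orders $t^{5/2}$, $t^2$, $t^{3/2}$, $t$ and $t^{1/2}\log t$. They are linearly independent on $(0,\infty)$, and by analyticity on every interval.

The Gram determinant of the five coefficients over $[1,2]$ is analytic in $\pi$, so its zero set is closed and nowhere dense. A submersion is an open map, so for a dense set of $x$ this determinant is nonzero and the Jacobian has rank four. At such $x$, let $V$ be the span of the four gradients. Then $\mathcal S_J=E\wedge V$ for every $J$, and $E+F=V$. Together with Lemma 1 this gives (4).

For a concrete case take $\mu=e^{\theta_0'x}$, $b_j=e^{\beta_j'x}$ and $\rho=\tanh|x|^2$, with $\theta_0,\beta_1,\beta_2$ linearly independent. Then B4 holds as well.

### 5.2. One parameter too many

Let $d\ge3$ and let $\mathcal X$ be a ball. Take $S=e^{-\mu t}$ with $\mu=e^{\theta_0'x}$, and the Gumbel copula
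$$K(s,r)=\exp\{-(\log^2s+\log^2r)^{1/2}\}.$$
Choose a unit vector $\nu\perp\theta_0$ and put $\Lambda=t(c-\nu'x)$, with $c$ so large that $c-\nu'x>\max\mu$ on $\overline{\mathcal X}$. Then
$$z=\{\mu^2+(\Lambda/t)^2\}^{1/2},\qquad\lambda=\mu^2/z .$$
Thus (8) holds, and it persists throughout (7) if $\mathcal B$ is small.

For almost every $(\alpha,\beta)$, Theorems 2 and 3 identify $\pm\theta_0$ among the models in $\mathcal M_{d-3}$ that satisfy B4. By Theorem 5, the corresponding statement for $\mathcal M_{d-2}$ fails for every $(\alpha,\beta)\in\mathcal B$.

### 5.3. A linear dependence parameter

Condition B4 cannot be omitted from Theorem 2 b). Let $d\ge4$. Let $Z$ be exponential with rate $e^{\theta_0'x}<c$ and conditionally independent of $C$, and suppose $\Lambda\ge(c+2)t$. By Theorem 3 we can choose $\Lambda$ so that B3 holds with $k=1$.

Let $\tilde\theta$ be any unit vector and put $\tilde\gamma(x)=(\tilde\theta'x,\theta_0'x)=(u,v)$. Choose a smooth, strictly increasing $\mu(u)$ with values in $(c,c+1)$. Choose a smooth nonincreasing $\chi$ that equals 1 below $c+1$ and 0 above $c+2$. Lemma 4 applies to
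$$g(t,\tilde\gamma,z)=\chi(z)\mu(u)+(1-\chi(z))e^v$$
and gives an equivalent model in $\mathcal M_1$ with index $\tilde\theta$.

## 6. Conclusions

Conditional independence can be replaced by a bound on the number of ways in which the dependence varies across individuals. With $d$ covariates, up to $d-3$ unknown, nonredundant dependence parameters are allowed for generic censoring distributions. The index is then identified under B4 and, under B6, estimable at the rate $\sqrt n$. For analytic copulas the probability of default is identified as well. The effect of the covariates on censoring, usually treated as a nuisance, is what supplies the information.

The results have limits. The covariates are continuous. The estimator smooths in $d+1$ dimensions and requires smoothness that grows with $d$. Its limit theory is pointwise, and we have studied neither its efficiency nor its finite sample behaviour. Theorem 2 c) rests on analytic continuation and provides no rate for estimating $S$.

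## Appendix A. Proofs of Theorems 2–5

**Proof of Theorem 2.**

Let $x$ be regular. Theorem 1 c) gives $E(x)\subset\tilde E(x)$. Moreover,
$$\nabla H(t|x)\notin\tilde E(x)\quad\text{for a dense set of }t\in(0,\tau).\tag{9}$$
Indeed, if $F_J(x)\subset\tilde E(x)$ for some $J$, then Theorem 1 a) places a space of dimension at least $k+3$ inside $\tilde E(x)$.

a) Subtracting the identities (3) of the two models gives $(\vartheta-\tilde\vartheta)\nabla H\in\tilde E(x)$. By (9) and B3, $\vartheta=\tilde\vartheta$ on a dense set. Both functions are continuous.

b) We have $\theta_0\in\tilde E(x)$ for a dense set of $x$. Condition B4 for the second model forces $\theta_0\in\operatorname{span}\{\tilde\theta\}$.

c) The Jacobian of $\tilde\gamma$ has locally constant rank on a dense open set $O$. On $O$ the space $\tilde E(x)$ varies continuously, so the inclusion $E(x)\subset\tilde E(x)$ extends to all of $O$.

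Fix a regular $x_0\in O$. By the constant rank theorem, the level set of $\tilde\gamma$ near $x_0$ is a connected submanifold $\mathcal L\subset O$ with tangent spaces $\tilde E(x)^\perp$. These are orthogonal to $E(x)$, so $\gamma$ is also constant on $\mathcal L$.

For $t$ as in (9), $H(t|\cdot)$ is not constant on $\mathcal L$. Its values there fill an interval of positive length. By (2),
$$\varphi(t,\gamma(x_0),\ell)=\tilde\varphi(t,\tilde\gamma(x_0),\ell)\tag{10}$$
for $\ell$ in that interval. Both sides are analytic in $\ell$, by the analytic implicit function theorem. Hence (10) holds for all $0<\ell<\min\{S(t|\theta_0'x_0),\tilde S(t|\tilde\theta'x_0)\}$. By continuity this is true for every $t\in(0,\tau)$.

Lemma 2 shows that the survival functions of $Z$ agree at $x_0$, and that the copulas agree on an open strip. By analyticity the copulas agree everywhere. The equation $H=K(S,R;\gamma)$ then gives $R(\cdot|x_0)=\tilde R(\cdot|x_0)$.

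The points $x_0$ are dense, so these equalities extend to $\mathcal X$ by continuity. Finally, differentiate $S(t|\theta_0'x)=\tilde S(t|\tilde\theta'x)$ in $x$ at a point where $\partial_uS\ne0$. This gives $\tilde\theta=\pm\theta_0$. $\square$

**Lemma 2.** *Consider two pairs $(S,K)$ and $(\tilde S,\tilde K)$ as in B1 and B2, each at a fixed parameter value. Suppose that $\varphi(t,\ell)=\tilde\varphi(t,\ell)$ whenever $0<t<\tau$ and $0<\ell<\min\{S(t),\tilde S(t)\}$. Then $S(t)=\tilde S(t)$ and $K(S(t),\cdot)=\tilde K(S(t),\cdot)$ for $0<t<\tau$.*

**Proof.** The function $K_1(s,r)\le1$ increases in $r$, and $\int_0^1K_1(s,r)\,ds=r$. Thus $K_1(s,1-)=1$ for almost every $s$. Since $f>0$, it follows that $\varphi(t,S(t)-)=f(t)$ for almost every $t$.

Suppose $\tilde S(t_2)>S(t_2)$. There is $t_1\ge0$ with $\tilde S(t_1)=S(t_1)$ and $\tilde S>S$ on $(t_1,t_2]$. Almost everywhere on this interval,
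$$f(t)=\tilde\varphi(t,S(t))\le\tilde f(t).$$
Integration gives $\tilde S(t_2)\le S(t_2)$, a contradiction. By symmetry, $S=\tilde S$.

The curves $t\mapsto K(S(t),r)$, $0<r<1$, solve $\dot\ell=-\varphi(t,\ell)$ and fill the region $0<\ell<S(t)$. The curve $t\mapsto\tilde K(S(t),\tilde r)$ solves the same equation. Since $\varphi$ is $C^1$, it coincides with one of them. Letting $t\downarrow0$ shows that $r=\tilde r$. $\square$

**Proof of Theorem 3.**

a) Fix a point $x_0$ at which the spanning property in B5 holds, and fix an interval $J$. Put $E=E(x_0)$, which does not depend on $(\alpha,\beta)$. Let $\mathcal G\subset\mathcal B$ be the set on which $\mathcal S_J(x_0)=E\wedge\mathbb R^d$. It is open, because a basis $\omega(t_i,x_0)$ of this space remains a basis under small perturbations.

We show that $\mathcal G$ is dense. For distinct $t_1,\dots,t_N\in J$, the map
$$(\alpha,\beta)\mapsto\big(\Lambda_{\alpha,\beta}(t_i|x_0),\ \nabla\Lambda_{\alpha,\beta}(t_i|x_0)\big)_{i\le N}\tag{11}$$
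is an affine bijection of $\mathbb R^{N(d+1)}$, since the matrix $(t_i^j)$ is invertible. Its inverse depends continuously on the times.

Start from any point of $\mathcal B$ and any distinct $t_1^0,\dots,t_N^0\in J$. Divide the indices into $d$ groups of size $d-2\ge\dim E$. By B5 we can choose points $(t_i,\ell_i)$ arbitrarily close to $(t_i^0,H(t_i^0|x_0))$ such that, in each group, the vectors $e_i=e(t_i,\ell_i,x_0)$ span $E$. To do so, choose each vector outside the span of the earlier ones in its group until that span is $E$. By (11), an arbitrarily small change of $(\alpha,\beta)$ makes $H(t_i|x_0)=\ell_i$ for all $i$.

Keep these values fixed. The gradient $g_i=\nabla H(t_i|x_0)$ is then a fixed vector minus $K_2R\,\nabla\Lambda_{\alpha,\beta}(t_i|x_0)$. By (11), the $g_i$ can be varied independently in a neighbourhood of their current values, and by (3), $\omega(t_i,x_0)=e_i\wedge g_i$.

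These matrices span $E\wedge\mathbb R^d$ if $g_i$ is the $j$th coordinate vector for every $i$ in group $j$. So one of their minors of order $\dim(E\wedge\mathbb R^d)$ is a nonzero polynomial in $(g_i)$. It is therefore nonzero at points arbitrarily close to the current one. This proves that $\mathcal G$ is dense.

Intersect the sets $\mathcal G$ over a countable dense set of points $x_0$ and over all $J$ with rational endpoints. The complement of the intersection is meagre. On the intersection, Lemma 1 gives
$$\mathcal S_J(x_0)=E\wedge F(x_0)=E\wedge\mathbb R^d$$
for every such $x_0$ and every $J$. If $c\perp E+F(x_0)$, this implies $0=(\theta_0\wedge c)c=|c|^2\theta_0$. Hence $E+F(x_0)=\mathbb R^d$, and (4) holds with $k=d-3$.

b) Now $\varphi$ is analytic. Let $E_0(x)\subset E(x)$ be the span of all the vectors $e(t,\ell,x)$. By analyticity, any nonempty open set of pairs $(t,\ell)$ gives the same span. The dimension of $E_0$ is lower semicontinuous, so it is locally constant on a dense open set, where $E_0$ varies continuously.

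Suppose $E_0(x_0)\ne E(x_0)$ at a point of this set. Near $x_0$ there is a continuous vector field that is orthogonal to $E_0$ and whose value at $x_0$ is not orthogonal to $E(x_0)$. By Peano's theorem it has an integral arc through $x_0$, which we take compact. On this arc $\gamma$ is not constant.

For each $t$ and all small $\ell$, however, $\varphi(t,\gamma(x),\ell)$ is constant on the arc. By analyticity in $\ell$, Lemma 2 applies to any two points of the arc. It shows that $S$ and $K$ are constant there, which contradicts the one-to-one assumption. Thus B5 holds.

Finally, for fixed times the minor found in a) is an analytic function of $(\alpha,\beta)\in\mathcal B$ that is not identically zero. Its zero set is Lebesgue null and contains $\mathcal B\setminus\mathcal G$. A countable union of such sets is null. $\square$

**Proof of Theorem 4.**

The set $U=\{x:w_2(x)>0,\ \operatorname{rank}G(x)=r\}$ is open and nonempty. On $\{w_2>0\}\setminus U$ we have $M(x)=0$. On $U$,
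$$b'M(x)b=\sigma_r(G(x))\int w_1(t)\,\operatorname{dist}^2\big([b\wedge D_H],\,[\mathcal S_J(x)]\big)\,dt,$$
with $\sigma_r(G(x))>0$. So $M(x)$ is positive semidefinite, and Theorem 1 b) gives
$$\ker M(x)=E(x)\quad\text{for every regular }x\in U.\tag{12}$$
By B3 and continuity, $M(x)$ annihilates $\theta_0$ and every $\nabla v_j(x)$ throughout $\{w_2>0\}$.

In particular $M\theta_0=0$. If $b'Mb=0$, then $M(x)b=0$ on $U$ by continuity. By (12), $b\in E(x)$ on a dense subset of $U$. Under B4 this gives $\ker M=\operatorname{span}\{\theta_0\}$.

By (3), on $\{w_2>0\}$ we have
$$p_2D_H'M(x)D_q=\vartheta\;p_1D_H'M(x)D_H .$$
The denominator of (6) is positive, by (12) and Theorem 1 a). Hence $\kappa$ is a weighted mean of $\vartheta$.

For fixed $r$, Lemma 3 applies to the entries of $M$, to the numerator and denominator of (6), and to each $\int w_2\sigma_j(G)\,dx$. The last integral is positive for $j=r$ and zero for $j>r$. Its estimation error is $O_{\mathbb P}(n^{-1/2})$, so $\mathbb P(\hat r=r)\to1$. Consequently
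$$\hat M-M=\frac1n\sum_{i=1}^n(\psi_i-\mathbb E\psi)+o_{\mathbb P}(n^{-1/2}).$$
Under B4, zero is a simple eigenvalue of $M$ and is the smallest one. Differentiating the corresponding eigenvector with respect to the matrix gives
$$\hat\theta_n-\theta_0=-M^+(\hat M-M)\theta_0+O_{\mathbb P}(n^{-1}).$$
The central limit theorem proves a). The delta method for a ratio proves b). $\square$

**Lemma 3.** *Let $\zeta=(p,p_1,p_2,\nabla p,\nabla p_1,\nabla p_2)$, and let $\hat\zeta$ be its estimator. For a polynomial $Q$, set*
$$I(\zeta)=\int w_2(x)\prod_{j=1}^lw_1(t_j)\;Q\big(\zeta(t_1,x),\dots,\zeta(t_l,x)\big)\,dt_1\cdots dt_l\,dx .$$
*Under B6 there is a bounded function $\psi$ of one observation, given by (13), such that*
$$I(\hat\zeta)-I(\zeta)=\frac1n\sum_{i=1}^n(\psi_i-\mathbb E\psi)+o_{\mathbb P}(n^{-1/2}).$$

**Proof.** All bounds below are uniform on the compact support of $w_1w_2$. The bias of $\hat\zeta$ is $O(h^m)$. Each component of $\hat\zeta$ is a mean of independent terms whose $j$th absolute moments are $O(h^{d+1-j(d+2)})$. Since $nh^{d+1}\to\infty$, Rosenthal's inequality gives, for every $j\ge2$,
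$$\mathbb E|\hat\zeta-\zeta|^j=O(\epsilon_n^j),\qquad\epsilon_n=h^m+(nh^{d+3})^{-1/2}=o(n^{-1/4}).$$

Expand $Q$ about $\zeta$. The terms of degree at least two are bounded by a constant times a finite sum of integrals of $|\hat\zeta-\zeta|^j$ with $j\ge2$. Their contribution is $o_{\mathbb P}(n^{-1/2})$.

The coefficients of the linear term are $C^1$ and compactly supported. After integration by parts in $x$, this term becomes
$$\iint\{c_0(\hat p-p)+c_1(\hat p_1-p_1)+c_2(\hat p_2-p_2)\}\,dt\,dx,$$
with continuous, compactly supported functions $c_j(t,x)$. Its expectation is $O(h^m)=o(n^{-1/2})$. Put
$$\psi=\int c_0(t,X)\,dt+\delta\,c_1(Y,X)+\int c_2(t,X)1_{\{Y>t\}}\,dt.\tag{13}$$
The centred linear term is the centred sample mean of the variable obtained from (13) by smoothing the $c_j$ with the kernel. This variable converges uniformly to $\psi$. Replacing it by $\psi$ therefore causes an error with mean zero and variance $o(1/n)$. $\square$

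**Proof of Theorem 5.**

Choose orthonormal coordinates with $\nu'x=x_1$ and $\tilde\theta'x=x_2$. For small $\varepsilon>0$, put
$$v_j(x)=x_{j+2}+\varepsilon x_1^{j+1}\quad(1\le j\le d-2),\qquad\tilde\gamma(x)=(x_2,v_1(x),\dots,v_{d-2}(x)).$$
The space $\tilde E(x)^\perp$ is spanned by
$$\eta(x)=\big(1,\,0,\,-2\varepsilon x_1,\,\dots,\,-(d-1)\varepsilon x_1^{d-2}\big)'.$$
If $b\notin\operatorname{span}\{\tilde\theta\}$, then $b'\eta(x)$ is a nonzero polynomial in $x_1$. Hence B4 holds.

Extend $\lambda$ and $z$ smoothly to an open time interval containing $[0,\tau]$ and to a slightly larger ball $\mathcal X^*$, so that (8) holds on the closure. Take $\varepsilon$ so small that $\eta'\nabla z<0<\eta'\nabla\lambda$ there, and that the diffeomorphism $x\mapsto(x_1,\tilde\gamma(x))$ maps $\mathcal X^*$ onto a convex set. The latter is possible because this map is $C^2$-close to the identity.

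The level sets of $\tilde\gamma$ in $\mathcal X^*$ are then connected arcs, along which $z$ decreases and $\lambda$ increases. It follows that $(t,x)\mapsto(t,\tilde\gamma(x),z(t,x))$ is a diffeomorphism onto an open set $\mathcal O$ whose sections in $z$ are intervals. On $\mathcal O$ we can write $\lambda=g_0(t,\gamma,z)$, with $g_0$ smooth and decreasing in $z$. Let $\mathcal O_0\subset\mathcal O$ be the compact image of $[0,\tau]\times\overline{\mathcal X}$.

Choose constants $c,z_-,z_+$ and a smooth, strictly increasing function $\mu(u)$ such that, on the extended domain,
$$0<c<\inf\lambda,\qquad\sup\lambda<\mu(u)<z_-<\inf z,\qquad\sup z<z_+ .$$
We claim that there is a smooth function $g(t,\gamma,z)$, nonincreasing in $z$, that equals $g_0$ on $\mathcal O_0$, equals $\mu(u)$ for $z\le z_-$, and equals $c$ for $z\ge z_+$. These requirements are preserved by a partition of unity in $(t,\gamma)$. It is therefore enough to construct $g$ near each $(t_0,\gamma_0)$.

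If the section of $\mathcal O_0$ at $(t_0,\gamma_0)$ is empty, so are the nearby sections, and any smooth monotone interpolation from $\mu$ to $c$ will do. Otherwise there are $z_-<a_1<a_2<a_3<a_4<z_+$ such that the nearby sections of $\mathcal O_0$ lie in $[a_2,a_3]$ and those of $\mathcal O$ contain $[a_1,a_4]$. Use $g_0$ on $[a_2,a_3]$. With smooth monotone cutoff functions, pass from $\mu$ to $g_0$ on $[a_1,a_2]$ and from $g_0$ to $c$ on $[a_3,a_4]$. The result is nonincreasing because $c<g_0<\mu$. This proves the claim, and Lemma 4 completes the proof. $\square$

**Lemma 4.** *Consider a law of the data with $H$ positive, of class $C^2$ and tending to 1 as $t\downarrow0$. Let $\tilde\gamma(x)=(\tilde\theta'x,v(x))$ be smooth, and let $\mu(u)$ be smooth and strictly increasing, with $0<\mu<z_-<z_+$. Let $g(t,\gamma,z)$ be smooth for $t\ge0$ and nonincreasing in $z$. Suppose that it equals $\mu(u)$ for $z\le z_-$ and equals a positive function $c(\gamma)$ for $z\ge z_+$. If*
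$$z(t,x)>z_-\quad\text{and}\quad\lambda(t,x)=g\big(t,\tilde\gamma(x),z(t,x)\big)\quad\text{on }(0,\tau)\times\mathcal X,$$
*then the law is generated by a model satisfying B1 and B2, with parameter map $\tilde\gamma$ and $\tilde S(t|u)=e^{-\mu(u)t}$.*

**Proof.** For $0<\ell<1$ set
$$\tilde\varphi(t,\gamma,\ell)=\ell\,g(t,\gamma,-t^{-1}\log\ell).$$
Near every point with $t=0$ this equals $\ell\,c(\gamma)$, so it is smooth for $t\ge0$. Moreover $0<\tilde\varphi\le\mu\ell$ and $\partial_\ell\tilde\varphi=g-t^{-1}\partial_zg>0$.

Let $\Psi(t,\gamma,r)$ solve $\partial_t\Psi=-\tilde\varphi(t,\gamma,\Psi)$ with $\Psi(0,\gamma,r)=r\in(0,1)$. The solution is smooth and exists for all $t\ge0$. The function $e^{-\mu t}$ solves the same equation for $t>0$ and exceeds $\Psi$ for small $t$. By uniqueness and the bounds on $\tilde\varphi$,
$$re^{-\mu t}\le\Psi\le\min(r,e^{-\mu t}).$$
Define $\tilde K(s,r;\gamma)=\Psi(-\mu^{-1}\log s,\gamma,r)$. The last display shows that $\tilde K$ has the boundary values of a copula. Furthermore,
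$$\tilde K_2=\exp\Big(-\int_0^t\partial_\ell\tilde\varphi\Big)>0,\qquad\tilde K_1=\frac{\tilde\varphi}{\mu s},\qquad\tilde K_{12}=\frac{\tilde K_2\,\partial_\ell\tilde\varphi}{\mu s}>0,$$
where the integral is taken along the solution. So $\tilde K$ is a family of copulas satisfying B2.

Since $z>\mu$, we have $H<\tilde S$. Hence the equation $\tilde K(\tilde S,\tilde R;\tilde\gamma)=H$ defines a $C^2$ function $\tilde R(t|x)\in(0,1)$. At this value,
$$\tilde f\tilde K_1=\tilde\varphi(t,\tilde\gamma,H)=H\lambda=q .$$
Differentiating the defining equation in $t$ gives $\tilde K_2\,\partial_t\tilde R=\partial_tH+q\le0$. Also $\tilde R\ge H\to1$ as $t\downarrow0$. Thus $\tilde R$ is a survival function on $(0,\tau)$, and the model reproduces both $H$ and $q$. $\square$
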